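# A sharp noise threshold for adaptive resampling of random Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive random Fourier feature methods alternate a random walk of $K$ frequencies, a regularized fit to $J$ data points, and a resampling step. A standard Tikhonov parameter is $\lambda=cK/\sqrt J$, and in the known error bounds $c$ only affects constants. This work proves that $c$ has a critical value when the walk adapts to the covariance of the frequencies and one noisy data set is reused. For periodic targets $f$ with fat-tailed Fourier coefficients and Gaussian noise of standard deviation $s$, the value is $c_*=\sqrt\pi\,s/(2\|\hat f\|_{\ell^1})$, whatever the dimension and the step size. Above $c_*$ the iteration converges from zero initial frequencies, and for a range of decay rates it attains the minimax error without knowing the rate. Below $c_*$ the iterates are inconsistent, and for large steps the target is lost completely. A walk with fixed covariance is consistent for every $c$.

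## 1. Introduction to resampling with noisy data

The random Fourier feature method [15] fits a network $\beta(x)=\sum_{i=1}^K\hat\beta_ie^{\mathrm i\omega_i\cdot x}$ with given frequencies $\omega_i$ by solving
$$
\min_{\hat\beta\in\mathbb C^K}\Big(\frac1J\sum_{j=1}^J|\beta(x_j)-y_j|^2+\lambda\sum_{i=1}^K|\hat\beta_i|^2\Big).\tag{1.1}
$$
The methods of [9, 11] improve the frequencies by resampling them in proportion to $|\hat\beta_i|$ and moving them by a random walk. In the fastest variant in [9], the covariance of the walk follows that of the resampled frequencies.

With noisy data, a frequency that carries no signal still gets a nonzero amplitude, so it can be resampled. We ask whether such frequencies die out or multiply, and what they do to the generalization error.

### 1.1. Formulation of the iteration

Let $x_1,\dots,x_J$ be independent and uniform on $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. Let $y_j=f(x_j)+\xi_j$, with independent noise $\xi_j\sim\mathcal N(0,s^2)$ and $s>0$.

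**Assumption 1.1 (Fat-tailed target).** The function $f=\sum_k\hat f(k)e^{\mathrm ik\cdot x}$ is real, and for some $d<\ell<d+2$ and $c_f,C_f>0$,
$$
c_f(1+|k|)^{-\ell}\le|\hat f(k)|\le C_f(1+|k|)^{-\ell},\qquad k\in\mathbb Z^d .
$$

Put $A=\|\hat f\|_1$. This is the decay condition of [9], imposed also at $k=0$, in the range where the optimal sampling distribution $|\hat f|/A$ has infinite variance.

**Algorithm 1.** Fix $\delta,\hat\epsilon>0$. Start from $\bar\omega^0_i=0$ and $\Sigma_1=\delta^2(1+\hat\epsilon)\mathrm I$. For $n=1,2,\dots$:

1. *Random walk.* Set $\omega_i^n=\bar\omega_i^{n-1}+[\zeta^n_i]$, where the $\zeta_i^n\sim\mathcal N(0,\Sigma_n)$ are independent and $[\cdot]$ rounds to $\mathbb Z^d$.
2. *Least squares.* Solve (1.1) with the frequencies $\omega^n$ to obtain $\beta_n$.
3. *Resampling.* Draw $\bar\omega^n_1,\dots,\bar\omega^n_K$ independently from the $\omega_i^n$, with probabilities proportional to $|\hat\beta_i|$.
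4. *Adaptation.* Let $\hat C_n$ be the empirical covariance of $\bar\omega^n$, and set $\Sigma_{n+1}=\delta^2\big(n^{-1}\sum_{t\le n}\hat C_t+\hat\epsilon\mathrm I\big)$.

On stopping after iteration $n$, solve (1.1) once more with $\bar\omega^n$ to obtain $\bar\beta_n$.

This is Algorithm 3 of [9], with the lattice projection of their Algorithm 2 and without cutoff or quartic penalty. The generalization errors are $\mathcal E_n=\|\beta_n-f\|^2$ and $\bar{\mathcal E}_n=\|\bar\beta_n-f\|^2$, in $L^2$ of the uniform probability measure. Throughout, $M\ge1$ is a fixed integer and $J\to\infty$ with
$$
K\le J^M,\qquad\lambda>0,\qquad c_J:=\frac{(1+\lambda)\sqrt J}{K}\to c\in(0,\infty).\tag{1.2}
$$
This covers $\lambda=cK/\sqrt J$ with $K\gg\sqrt J$, as in [9], and fixed $\lambda$ with $J=K^2$, as in [11].

### 1.2. The equal amplitude property with finite data

Consider any $K$ lattice frequencies. Let $m(k)$ be the number equal to $k$, let $b(k)$ be the sum of their amplitudes, and set
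$$
u=\frac m{m+\lambda},\qquad w=\hat f-b,\qquad Z=\|b\|_1 .
$$
Define $g(k)=J^{-1/2}\sum_j\xi_je^{-\mathrm ik\cdot x_j}$. Define $\Gamma(k)=J^{-1/2}\sum_je^{-\mathrm ik\cdot x_j}$ for $k\ne0$, and $\Gamma(0)=0$. For $\omega_i=k$ the normal equations read
$$
\lambda\hat\beta_i=w(k)+J^{-1/2}(g+\Gamma*w)(k).
$$
Equal frequencies thus have equal amplitudes, as observed in [9], and the resampling distribution is $\pi=|b|/Z$. Summing over equal frequencies gives
$$
b=J^{-1/2}uz,\qquad z:=\sqrt J\hat f+g+\Gamma*w,\tag{1.3}
$$
$$
w=(1-u)\hat f-J^{-1/2}u\,(g+\Gamma*w).\tag{1.4}
$$
The generalization error is $\|w\|_2^2$. Also $\sum_ku(k)\le K/(1+\lambda)=\sqrt J/c_J$.

A subscript $n$ on these quantities refers to $\omega^n$. An additional bar refers to $\bar\omega^n$.

### 1.3. The critical Tikhonov parameter

A heuristic computation identifies the threshold. By (1.3), a single frequency at a site without signal has on average about $|g(k)|/(cZ)$ copies after resampling. The variable $g(k)$ is nearly a circular complex Gaussian, with mean modulus $s\sqrt\pi/2$. If the target has been learned, then $Z\approx A$. The mean number of copies is therefore $c_*/c$, where
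$$
c_*=\frac{\sqrt\pi}{2}\,\frac{s}{\|\hat f\|_1}.\tag{1.5}
$$

We prove that this value is exact. The following statements hold for $\sqrt J\le n\le J^M$.

- If $c>c_*$, both errors decay as a power of $J$. For $\ell\ge d+1$ they have the minimax order $J^{-1+d/(2\ell)}$ (Theorem 4.1).
- If $c<c_*$, then $\beta_n$ is inconsistent and $\bar\beta_n$ misses the minimax order by a power of $J$. For large $\delta$, neither is asymptotically better than the zero function (Theorem 5.1).
- With fixed $\Sigma_n$, both errors are $\mathcal O(J^{-1/2})$ up to logarithms, for every $c$ (Theorem 6.1).

Since $A\ge\|f\|_\infty$, any $c>0.89\,s/\|f\|_\infty$ is above the threshold. For fixed $\lambda$, the threshold is an upper limit on the number of nodes, namely $K\approx(1+\lambda)\sqrt J/c_*$.

The proofs rest on four observations:

1. The fat tail forces long steps, and long steps average the fixed noise coefficients $g(k)$.
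2. Reuse of the data enters only through $\Gamma*w$, which a small net controls.
3. Above $c_*$, lines of descent that stay away from the signal are short.
4. Below $c_*$, the frequencies spread over at least a constant times $\sqrt J$ sites, which makes the steps too long to resolve the target.

### 1.4. Paper structure and previous results

Section 2 collects estimates for the data and the sampling, and Section 3 treats the first iterations. Sections 4 and 5 prove the two sides of the threshold. Section 6 treats fixed steps.

Adaptive sampling of Fourier frequencies was introduced in [10], and resampling in [11]. The closest work is that of Huang, Kammonen, Pandey, Sandberg, von Schwerin, Szepessy and Tempone [9]. They analyze one resampling step, starting from a distribution that dominates a multiple of $|\hat f|$, and obtain an error of order $K^{-1}+J^{-1/2}$. They discuss repeated resampling heuristically and test covariance adaptation numerically. Theorem 4.1 treats the whole iteration on one noisy data set, and for $\ell\ge d+1$ its rate is faster than $J^{-1/2}$.

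Minimax rates for random features that approximate a given kernel are proved in [17, 12, 20], and data-driven regularization is studied in [13, 21]. There the frequency distribution does not depend on the labels. The reweighted kernel method of [22] does depend on them, but draws fresh data in each iteration.

Covariance adaptation comes from the adaptive Metropolis algorithm [8]. Vihola [19] proved that its covariance diverges on a flat target. Here the noise supplies a flat background that competes with a peak, much as in Eigen's error threshold for mutation and selection [5]. We know of no earlier version of (1.5).

The results are asymptotic, and their constants depend on $d$. They leave open the cases $c=c_*$ and $\ell\ge d+2$, as well as positive cutoffs, nonuniform data and frequencies in $\mathbb R^d$.

## 2. Estimates for the data and the sampling

### 2.1. Notation and a reduction

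Assumption 1.1 and (1.2) hold from now on, and $J$ is large. The constants $C,\kappa>0$, and those implicit in $\lesssim$, may depend on $f,d,s,c,\delta,\hat\epsilon,M$. The symbol $\tilde{\mathcal O}$ hides fixed powers of $\log J$.

A quantity is *negligible* if it is $\mathcal O(J^{-p})$ for every $p$. Unless a probability is specified, statements hold outside an event of negligible probability, simultaneously for all $n\le J^M$. Standard concentration inequalities can be found in [2].

Set
$$
L=(\log J)^2,\quad R=J^{\frac1{2\ell}},\quad\theta=\min\Big(\frac{\ell-d}{2\ell},\frac1{4(d+2)}\Big),\quad n_1=\lceil J^{\frac\theta{4\ell}}\rceil,\quad a=\frac{\theta(d+2-\ell)}{16\ell}.
$$
The coefficients of $f$ reach the noise level at radius $R$. Note that $R^d\le J^{1/2-\theta}$ and $n_1^{d+2-\ell}\ge J^{4a}$.

Let $P_n$ be the law of $[\zeta^n_i]$, and let $D_n=(\det\Sigma_n)^{1/d}$. The law $P_n$ is symmetric. Since $\Sigma_n\succeq\delta^2\hat\epsilon\mathrm I$,
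$$
\|P_n\|_\infty\le D_n^{-d/2},\qquad P_n(k)\gtrsim D_n^{-d/2}\quad\text{for bounded }k.\tag{2.1}
$$
With $\pi_0$ the point mass at $0$, define the *intensities* $v_n=c_J^{-1}\sqrt J\,P_n*\pi_{n-1}$ and $\bar v_n=c_J^{-1}\sqrt J\,\pi_n$. By (1.3),
$$
\bar v_n=\frac{u_n|z_n|}{c_JZ_n},\qquad v_{n+1}=P_{n+1}*\bar v_n .\tag{2.2}
$$

*Very long steps.* Let $M_1=5M+2d+2$, and let $n_\dagger$ be the first $n$ with $\|\Sigma_n\|>J^{M_1}$. For $n_\dagger\le n\le J^M$, the running average gives $\Sigma_n\succeq J^{-M}\Sigma_{n_\dagger}$, so $\|P_n\|_\infty\lesssim J^{-2M-d-1}$. By a union bound, with probability $1-\mathcal O(J^{-1})$,
$$
|\omega_i^n|>J\qquad\text{for all $i$ and all }n_\dagger\le n\le J^M.\tag{2.3}
$$
Before $n_\dagger$, all frequencies have modulus at most $J^{M+M_1}$. Let $\mathcal B$ be the lattice ball of radius $J^{M_2}$, where $M_2\ge M+M_1+1$ is so large that $\sum_{k\notin\mathcal B}|\hat f(k)|\le J^{-2}$. Write $t\mathcal B$ for the lattice ball with $t$ times this radius.

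*Reduction to independent samples.* The matrix $\Sigma_n$ depends on $\bar\omega^{n-1}$, which couples the new frequencies. Let $\mathcal S$ be a $J^{-2M-1}$-net, of polynomial size, in the set of matrices between $\delta^2\hat\epsilon\mathrm I$ and $J^{M_1}\mathrm I$. For $n<n_\dagger$, draw the steps using the element of $\mathcal S$ nearest to $\Sigma_n$. There are at most $J^{2M}$ steps, so the law of the process changes by $\mathcal O(J^{-1})$ in total variation. We work with this version, and $P_n$ denotes its step law.

Condition on the data and on everything up to the fit in iteration $n-1$. For each fixed $\Sigma\in\mathcal S$, the vectors $\bar\omega_i^{n-1}+[\Sigma^{1/2}\zeta_i]$, with standard normal $\zeta_i$, are independent and identically distributed. The actual frequencies are one of these polynomially many families. Hence any estimate for independent samples that fails with negligible probability applies to $\omega^n$.

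### 2.2. The data

By Gaussian tails and Hoeffding's inequality, $|g|,|\Gamma|\le L$ on $2\mathcal B$. If $w=\hat f$ outside $\mathcal B$, it follows that
$$
\max_{\mathcal B}|\Gamma*w|\le L\|w\|_1+J^{-1}.\tag{2.4}
$$

**Lemma 2.1 (Bounds for arbitrary frequencies).** For every choice of $K$ frequencies in $\mathcal B$,
$$
Z+\|w\|_1\lesssim L,\qquad\max_{\mathcal B}|g+\Gamma*w|\lesssim L^2,\qquad\|w-(1-u)\hat f\|_2\lesssim L^2J^{-1/4}.
$$
In particular $\|w\|_2\le A+o(1)$.

*Proof.* We use the restricted isometry theorem [16], [6, Theorem 12.31]. It states that if $J\ge C\varepsilon^{-2}S\log^4|\mathcal B|$, then the empirical Gram matrix of any $2S$ exponentials with distinct frequencies in $\mathcal B$ is within $\varepsilon$ of the identity, except with probability $|\mathcal B|^{-\log^3|\mathcal B|}$.

Take $S=\lceil\sqrt J/c_J\rceil$ and $\varepsilon=CL\sqrt{S/J}$. Split $w|_{\mathcal B}$ into blocks of $S$ entries in order of decreasing modulus. The $\ell^2$ norms of the blocks sum to at most $\|w\|_2+S^{-1/2}\|w\|_1$. Since $0\le u\le1$ and $\sum u\le S$,
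$$
\sum u|\Gamma*w|\le\max_{H\subset\mathcal B,\,|H|=S}\sum_H|\Gamma*w|\lesssim L\big(S\|w\|_2+\sqrt S\|w\|_1\big)+1 .
$$
Then (1.4) gives $\|w\|_1\lesssim L(1+\|w\|_2)$. Together with (2.4), it also gives
$$
\|w-(1-u)\hat f\|_2\lesssim LJ^{-1/4}(1+\|w\|_1).
$$
These two inequalities and (2.4) imply the claims. ∎

A *progression* is a set $Q=\{k+jq:0\le j<\lceil L^{20}\rceil\}\subset\mathcal B$ with $q\in\mathbb Z^d\setminus\{0\}$. Write $\langle\cdot\rangle_Q$ for the average over $Q$. For a circular complex Gaussian $G$ with $\mathbb E|G|^2=s^2$, put $s_T=\mathbb E\min(|G|,T)$. Thus $s_\infty=c_*A$.

**Lemma 2.2 (Averages over progressions).** There is a deterministic set $\mathcal W$ of sequences, with $\log|\mathcal W|\le L^{10}$, such that the following hold.

(i) For each $w$ in Lemma 2.1, some $w'\in\mathcal W$ satisfies $\|w-w'\|_2\le1/L$ and $\max_{\mathcal B}|\Gamma*(w-w')|\le1/L$.

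(ii) For fixed $T$, uniformly over progressions $Q$ and $w'\in\mathcal W$,
$$
\langle|g|\rangle_Q\le s_\infty+o(1),\qquad\langle|g|^2\rangle_Q\le2s^2,\qquad\langle|\Gamma*w'|\rangle_Q\le2\|w'\|_2+o(1),
$$
$$
\big\langle\min(|\sqrt J\hat f+g+\Gamma*w'|,T)\big\rangle_Q\ge s_T-o(1).
$$

*Proof.* We use Maurey's sampling argument [14]. Let $\mathcal W$ consist of all averages of $\lceil L^9\rceil$ vectors of the form $\pm2L^2\mathbf 1_{\{l\}}$ or $\pm2\mathrm iL^2\mathbf 1_{\{l\}}$, with $l\in\mathcal B$. The sequence $w|_{\mathcal B}$ is a convex combination of such vectors. Sample from this combination and let $w'$ be the average.

The mean square $\ell^2$ error is at most $4L^{-5}$. By Hoeffding's inequality, a given coordinate of $\Gamma*(w|_{\mathcal B}-w')$ in $\mathcal B$ exceeds $1/(2L)$ with probability at most $4e^{-\kappa L}$. So some outcome satisfies (i).

For (ii), it suffices to treat fixed $Q$ and $w'$ with failure probability $\mathcal O(e^{-L^{11}})$.

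*Estimates involving $g$.* Condition on points $x_j$ for which $|\Gamma|\le L$ on $2\mathcal B$. For $k\ne0$, the variable $g(k)$ is a centered Gaussian in $\mathbb R^2$ with covariance $\frac{s^2}2(\mathrm I+\mathcal O(L/\sqrt J))$.

Anderson's inequality [1] says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. A shift therefore cannot decrease $\mathbb E\min(|g(k)|,T)$. This gives the required bounds in expectation.

The map $\xi\mapsto g|_Q$ has squared norm at most $1+|Q|L/\sqrt J\le2$. The two first-moment averages and $\langle|g|^2\rangle_Q^{1/2}$ are thus $\sqrt{2/|Q|}$-Lipschitz in $\xi$. By Gaussian concentration, a deviation of $1/L$ has probability at most $2e^{-\kappa L^{18}}$.

*Estimate of $\Gamma*w'$.* Put $\phi=\sum_lw'(l)e^{\mathrm il\cdot x}$ and $X_j=(\phi(x_j)e^{-\mathrm ik\cdot x_j}-w'(k))_{k\in Q}$. Then $(\Gamma*w')|_Q=J^{-1/2}\sum_jX_j$.

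Talagrand's inequality [3] applies to independent centered vectors with norm at most $U$ and variance at most $\sigma^2$ in each direction. It gives, with probability at least $1-e^{-t}$,
$$
\Big|\sum_jX_j\Big|\le2\,\mathbb E\Big|\sum_jX_j\Big|+C\sigma\sqrt{Jt}+CUt .
$$
Here $\sigma\le\|\phi\|_\infty\le2L^2$, $U\le4L^2|Q|^{1/2}$ and $\mathbb E|\sum_jX_j|\le(J|Q|)^{1/2}\|w'\|_2$. Take $t=L^{11}$ and divide by $(J|Q|)^{1/2}$. ∎

### 2.3. The sampling

**Lemma 2.3 (Occupation).** Draw $K$ frequencies independently from a distribution $p$. Put $v=Kp/(1+\lambda)$ and $\mu=\mathbb Eu$.

(i) We have $v/(1+v)\le\mu\le\min(v,1)$ and $\mathbb E(1-u)^2\le C/v^2$.

(ii) Wherever $v\ge L$, we have $m\ge Kp/2$ and $1-u\le2/v$.

(iii) For all $F$ in a given family of at most $e^{L^{11}}$ nonnegative functions on $\mathcal B$,
$$
\Big|\sum F(u-\mu)\Big|\le L^{-1}\sum F\mu+L^{13}\|F\|_\infty .
$$
The same holds for $(1-u)^2$ and its mean.

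*Proof.* We have $\mu=Kp\,\mathbb E(1+\lambda+m')^{-1}$ with $m'\sim\mathrm{Bin}(K-1,p)$. Jensen's inequality and $u\le1$ give the bounds on $\mu$. The Chernoff bound $\mathbb P(m<Kp/2)\le e^{-v/8}$ gives (ii) and the rest of (i).

Multinomial counts are negatively associated [4]. So for a sum of increasing functions of the separate counts, the moment generating function is at most the product of the individual ones. The same is true for decreasing functions. Bernstein's inequality therefore applies, with variance bound $\|F\|_\infty\sum F\mu$. It shows that (iii) fails for a given $F$ with probability at most $2e^{-\kappa L^{12}}$. ∎

By the reduction above, the lemma applies to $\omega^n$ with intensity $v_n$. It also applies to $\bar\omega^n$ with intensity $\bar v_n$, conditionally on the fit in iteration $n$. In (iii), $F$ may involve $P_{n+1}$ and one or two elements of $\mathcal W$, because the family can include all possible choices.

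### 2.4. Averaging by long steps

Call $F\ge0$ *flat along $q$* if
$$
|F(k+q)-F(k)|\le CJ^{-a}F(k)+\nu(k)\quad\text{for all }k,\qquad\text{with }\|\nu\|_1\text{ negligible}.
$$
Flatness is preserved by truncation $F\mapsto\min(F,t)$, by products of bounded flat functions, and by convolution with nonnegative sequences of polynomial mass.

Call iteration $n$ *diffuse* if $2\le n<n_\dagger$ and $D_n\ge J^{3a}$.

**Lemma 2.4 (Averaging).** Let $n$ be diffuse. Then $P_n$ and $P_{n+1}$ are bounded by $J^{-a}$ and flat along a common lattice vector $q\ne0$.

Let $F$ be flat along this $q$, with polynomial mass and with negligible mass outside $\frac12\mathcal B$. Let $h=\tilde{\mathcal O}(1)$ be supported in $\mathcal B$, with all progression averages in $[h_-,h_+]$. Then
$$
(h_--o(1))\sum F-J^{-1}\le\sum Fh\le(h_++o(1))\sum F+J^{-1}.
$$

*Proof.* We have $\Sigma_{n+1}\succeq\Sigma_n/2$, so (2.1) gives the bound $J^{-a}$. Minkowski's lattice point theorem gives $q\ne0$ with $q^T\Sigma_n^{-1}q\le d/D_n$. In particular $|q|\le J^{M_1}$.

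Let $\Sigma$ be either step covariance. On the set $x^T\Sigma^{-1}x\le L^2$, a shift by $q$ multiplies the Gaussian density by $1+\mathcal O(LJ^{-3a/2})$. The complement has negligible mass before and after the shift. Integration over unit cubes proves flatness.

For $j<\lceil L^{20}\rceil$, the norm $\|F(\cdot-jq)-F\|_1$ is at most $\tilde{\mathcal O}(J^{-a})\sum F$ plus a negligible term. In $\sum Fh$ we may therefore replace $h(k)$ by its average over the progression starting at $k$ with step $q$. ∎

In all applications, $F$ is at most a polynomial multiple of $v_n$, or is a step law centered at distance $\mathcal O(R)$ from the origin. The condition outside $\frac12\mathcal B$ then holds.

## 3. The first iterations

This section holds for every $c$. It shows that the low frequencies are found and that they make the steps long.

**Lemma 3.1 (Low frequencies are kept).** Let $n<n_\dagger$, and suppose $\det\Sigma_t\le LJ^{1-2\theta}$ for all $t\le n$. Put $r=\min(n,n_1)$. Then
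$$
1-u_n(k)\le J^{-\theta/2}\quad\text{and}\quad|b_n(k)|\ge\tfrac12|\hat f(k)|\qquad\text{for }|k|_1\le r,
$$
and $\hat C_n\succeq L^{-3}r^{d+2-\ell}\,\mathrm I$.

*Proof.* For $|k|_1\le n_1$ we have $|\hat f(k)|\gtrsim J^{-\theta/4}$. Suppose $v_t(k)\ge2J^{\theta/2}$ at such a site. Lemma 2.3(ii), (1.4) and Lemma 2.1 then give the two displayed bounds at time $t$, as well as $\pi_t(k)\gtrsim|\hat f(k)|/L$.

If $t<n$, (2.1) yields $v_{t+1}\gtrsim J^{3\theta/4}L^{-2}$ at $k$ and its nearest neighbors. Since $v_1\gtrsim\sqrt J$ for $|k|_1\le1$, induction proves the displayed bounds.

Let $\hat\pi$ be the empirical distribution of $\bar\omega^n$. Lemma 2.3(ii) gives $\hat\pi(k)\gtrsim|\hat f(k)|/L$ for $|k|_1\le r$. Hence
$$
\hat C_n=\frac12\sum_{k,l}\hat\pi(k)\hat\pi(l)(k-l)(k-l)^T\succeq\hat\pi(0)\sum_{|k|_1\le r}\hat\pi(k)kk^T\succeq\kappa L^{-2}r^{d+2-\ell}\,\mathrm I.\qquad∎
$$

**Lemma 3.2 (Bounds up to the exit time).** Fix $\Lambda\ge1$, and let $\tau$ be the first $n$ with $\max_i|\omega_i^n|>2\Lambda R$. There is $\gamma_0>0$ such that:

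(i) for $n\le\tau$, we have $\Sigma_n\preceq CR^{d+2-\ell}\mathrm I$, and all steps have length at most $LRJ^{-\theta/2}$;

(ii) $\tau>3n_1$, and the iterations $n_1\le n\le\tau$ are diffuse;

(iii) $\|w_n\|_1\le J^{-\gamma_0}$ for $n_1\le n<\tau$.

*Proof.* Suppose the matrix bound holds up to some $n<\tau$. Then $\det\Sigma_t=o(R^{2d})$ for $t\le n$, so Lemma 3.1 applies and $Z_n\ge|\hat f(0)|/2$.

Cover the ball of radius $2\Lambda R$ by disjoint progressions of total size $\mathcal O(R^d)$. By (1.3) and Lemma 2.2,
$$
\sum_k|k|^2\pi_n(k)\lesssim R^{d+2-\ell}+J^{-1/2}R^{d+2}=2R^{d+2-\ell}.
$$
By Bernstein's inequality, the empirical second moment of $\bar\omega^n$ is at most twice its mean plus $CLR^2/K$. Since $K\gtrsim R^\ell$, we get $\operatorname{tr}\hat C_n\lesssim R^{d+2-\ell}$. The constant does not depend on the one in the induction hypothesis, so the matrix bound holds for $n+1$.

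The bound on the steps follows from $R^{(d+2-\ell)/2}\le RJ^{-\theta/2}$. In particular $3n_1$ steps cover a distance $o(R)$, so $\tau>3n_1$. Averaging the covariance bound of Lemma 3.1 gives $\Sigma_n\succeq\kappa L^{-3}J^{4a}\mathrm I$ for $n_1\le n\le\tau$, which proves (ii).

Finally, (1.4) and Lemmas 2.1 and 3.1 give
$$
\|w_n\|_1\le AJ^{-\theta/2}+Cn_1^{d-\ell}+\tilde{\mathcal O}(R^dJ^{-1/2}),\tag{3.1}
$$
which proves (iii). ∎

## 4. The generalization error above the threshold

**Theorem 4.1.** Let Assumption 1.1 and (1.2) hold with $c>c_*$. There are $C,\gamma>0$ such that, with probability $1-\mathcal O(J^{-1})$,
$$
\mathcal E_n+\bar{\mathcal E}_n\le CJ^{-\gamma}\qquad\text{for all }\sqrt J\le n\le J^M.
$$
If $\ell\ge d+1$, one can take $\gamma=1-\frac d{2\ell}$.

**Remark 4.2.** The order $J^{-1+d/(2\ell)}=R^d/J$ is minimax. Changing the signs of pairs $\hat f(\pm k)$ with $R\le|k|\le2R$ preserves Assumption 1.1 and $A$. One change has Kullback–Leibler divergence $\mathcal O(1)$ and squared $L^2$ size of order $1/J$. By Assouad's lemma [18], every estimator has expected error $\gtrsim R^d/J$ on one of these functions. Algorithm 1 reaches this order without using $\ell$.

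The proof needs two lemmas. The first controls the variance and the second the bias.

**Lemma 4.3 (Confinement).** If $c>c_*$ and $\Lambda$ is large enough, then $\tau>J^M$.

*Proof.* Choose $\eta>0$ with
$$
\varrho:=\frac{(1+\eta)(s_\infty+3\eta)}{cA}<1,
$$
and choose $\Lambda$ with $\sqrt J|\hat f(k)|\le\eta$ for $|k|>\Lambda R$. For $n_1\le n<\tau$, Lemma 3.2 and (2.4) give $Z_n=A+o(1)$ and $\Gamma*w_n=o(1)$ on $\mathcal B$.

Consider a frequency at a site $k$ with $|k|>\Lambda R$. Its expected number of copies is
$$
\frac{K|z_n(k)|}{\sqrt J(m_n(k)+\lambda)Z_n}\le h(k):=\frac{(1+\eta)(|g(k)|+2\eta)}{cA}\mathbf 1_{\mathcal B}(k).
$$
Lemmas 2.2 and 2.4 give $(P_n*h)(l)\le\varrho$ for $|l|\le2\Lambda R$ and diffuse $n$.

Condition on data satisfying Section 2.2. Let $Y_{n,t}$ count the resampled frequencies of iteration $n$ whose line of descent had modulus greater than $\Lambda R$ in each of the last $t$ iterations. Thus $Y_{n,0}=K$.

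Let $\Omega_n$ be the event that $\tau>n$ and that the bounds of Lemma 3.2 hold for the fits up to $n$ and for the matrices up to $\Sigma_{n+1}$. Taking expectations first over the resampling and then over the steps gives, for $n\ge n_1$,
$$
\mathbb E[Y_{n+1,t+1}\mathbf 1_{\Omega_{n+1}}]\le\varrho\,\mathbb E[Y_{n,t}\mathbf 1_{\Omega_n}].
$$
For $t=\lceil L\rceil$ and $n\ge n_1+t$, the probability of $\Omega_n\cap\{Y_{n,t}>0\}$ is therefore at most $K\varrho^t$, which is negligible.

Suppose $\tau\le J^M$, and take $n=\tau-1\ge3n_1$. Every frequency of iteration $\tau$ is then at most $t+1$ steps away from an ancestor of modulus at most $\Lambda R$. These steps cover a distance $o(R)$, which contradicts the definition of $\tau$. ∎

For $1\le r\le R$, define
$$
\chi(r)=\min\big(1,r/\sqrt R\big)\,(r/R)^{(d-1)/2},\qquad V(r)=(R/r)^\ell\chi(r),
$$
and put $r_k=\max(|k|,1)$. We have $\chi(r)\ge(r/R)^{(d+1)/2}$. If $\ell\ge d+1$, then $V$ is decreasing and $V(r)\ge R/r$.

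**Lemma 4.4 (Resolution down to the noise level).** Let $c>c_*$ and $\ell\ge d+1$. There are $\kappa_1,\epsilon_1>0$ such that, for $n>n_1$,
$$
v_n(k)\ge\kappa_1V(r_k)\ge1\qquad\text{for }|k|\le\min(n-n_1,\epsilon_1R).
$$

*Proof. Step 1: the walk.* Write $r=r_k\le R$ and $U_k=\{l\in\mathbb Z^d:|l|\le r-1\}$. We show that
$$
\sum_{l\in U_k}P_{n+1}(k-l)\gtrsim\chi(r).\tag{4.1}
$$
Lemmas 3.2 and 4.3 give $\Sigma_{n+1}\preceq CR\,\mathrm I$. For bounded $k$, the term $l=0$ suffices, by (2.1).

For large $k$, let $e=k/|k|$. Write the unrounded step as an independent sum $\zeta'+\zeta''$ with $\zeta''\sim\mathcal N(0,\delta^2\hat\epsilon\mathrm I)$. Consider the cylinder
$$
|x\cdot e|\le r/4,\qquad|x-(x\cdot e)e|\le\sqrt r .
$$
By Anderson's inequality, its probability under $\zeta'$ is at least its probability under $\mathcal N(0,CR\,\mathrm I)$, which is $\gtrsim\chi(r)$. By symmetry, at least half of this has $\zeta'\cdot e\ge0$. Independently, $|\zeta''-(d+4)e|\le1$ with probability $\gtrsim1$. On these events,
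$$
|k-[\zeta'+\zeta'']|\le\sqrt{(r-d-4)^2+r}+1+\sqrt d/2\le r-1,
$$
which proves (4.1).

*Step 2: the induction.* Let $|k|\le\min(n+1-n_1,\epsilon_1R)$. We claim that
$$
\sum_{l\in U_k}P_{n+1}(k-l)u_n(l)\gtrsim\chi(r),\tag{4.2}
$$
with a constant independent of $\kappa_1$. If $n=n_1$, then $U_k=\{0\}$ and Lemma 3.1 applies.

If $n>n_1$, the induction hypothesis gives $v_n\ge\kappa_1V(r)\ge1$ on $U_k$. When $\kappa_1V(r)\ge L$, Lemma 2.3(ii) gives $u_n\ge1/2$ there, and (4.1) implies (4.2). Otherwise $R/r\lesssim L$, so $1/\chi(r)=\tilde{\mathcal O}(1)$. In this case Lemma 2.3(iii) gives (4.2), because $\mu\ge1/2$ on $U_k$ and $\|P_{n+1}\|_\infty\le J^{-a}$.

On $U_k$ we have $|z_n|\ge c_f(R/r)^\ell-|g|-1$. Lemma 2.4 bounds the $P_{n+1}(k-\cdot)$-average of $|g|\mathbf 1_{\mathcal B}$ by a constant. So (2.2) and (4.2) give $v_{n+1}(k)\ge2\kappa_1V(r)-C$, where this inequality fixes $\kappa_1$. Since $V(r)\ge1/\epsilon_1$, a small $\epsilon_1$ closes the induction. ∎

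*Proof of Theorem 4.1.* Lemmas 3.2 and 4.3 give $\|w_n\|_1\le J^{-\gamma_0}$. Moreover,
$$
\bar v_n(k)\gtrsim\sqrt J|\hat f(k)|\qquad\text{wherever }|b_n(k)|\ge|\hat f(k)|/2.\tag{4.3}
$$
By Lemmas 3.1 and 2.3(ii), the bound (3.1) therefore holds for $\bar w_n$ too. This proves the first assertion.

Now let $\ell\ge d+1$. By (1.4), (2.4) and Lemma 2.2,
$$
\mathcal E_n\le2\|(1-u_n)\hat f\|_2^2+\frac2J\sum_{|k|\le2\Lambda R}(|g(k)|+1)^2\le2\|(1-u_n)\hat f\|_2^2+\frac{CR^d}J .
$$
The same holds with bars. The sites $|k|>\epsilon_1R$ contribute $\mathcal O(R^{d-2\ell})=\mathcal O(R^d/J)$ to the first term.

On the remaining sites, Lemma 4.4 gives $v_n\gtrsim V(r_k)$. Where $v_n\ge L$, use Lemma 2.3(ii). Elsewhere $R/r_k\lesssim L$, so $|\hat f(k)|^2=\tilde{\mathcal O}(1/J)$, and we use parts (i) and (iii) of that lemma. Up to $\tilde{\mathcal O}(1/J)$, these sites contribute at most
$$
C\sum_{|k|\le R}\frac{|\hat f(k)|^2}{V(r_k)^2}\lesssim\frac1J\sum_{|k|\le R}\chi(r_k)^{-2}\lesssim\frac{R^{d-1}}J\sum_{1\le r\le R}\Big(1+\frac R{r^2}\Big)\lesssim\frac{R^d}J .
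$$

For $\bar{\mathcal E}_n$, the same calculation covers the sites in (4.3) with $|k|\le\epsilon_1R$, since $\sqrt J|\hat f(k)|\gtrsim V(r_k)$. At sites not in (4.3) we have $|\hat f|\le2|w_n|$, so they contribute $\mathcal O(\mathcal E_n)$. ∎

## 5. The generalization error below the threshold

**Theorem 5.1.** Let Assumption 1.1 and (1.2) hold with $c<c_*$, and let $J$ be large.

(a) There is $\kappa>0$ such that $\mathbb P(\mathcal E_n\ge\kappa)\ge\kappa$ for every $\sqrt J\le n\le J^M$. If $\lambda$ stays bounded, the same holds for $\bar{\mathcal E}_n$.

(b) There is $\gamma<1-\frac d{2\ell}$ such that, with probability $1-\mathcal O(J^{-1})$, we have $\bar{\mathcal E}_n\ge J^{-\gamma}$ for all these $n$.

(c) There is $\delta_0$, independent of $J$, such that the following holds for $\delta\ge\delta_0$. With probability $1-\mathcal O(J^{-1})$, every frequency has modulus greater than $J$ for all these $n$. In particular $\mathcal E_n,\bar{\mathcal E}_n\ge\|f\|^2-o(1)$.

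Since $s_\infty>cA$, we can fix $T<\infty$ and $\eta\in(0,1)$ with $s_T>(1+\eta)^4cA$. We measure the spread of the frequencies by
$$
W_n=\sum_k\varphi_n(k),\qquad\varphi_n=\min(v_n,\eta).
$$
In the next three lemmas, $n$ is diffuse, so $v_n$ and $\varphi_n$ are flat. Their constants do not depend on $\delta$, provided $J$ is large enough.

**Lemma 5.2 (Total amplitude).** We have $Z_n\le A+CW_n/\sqrt J+o(1)$. In particular $Z_n\le C$.

*Proof.* Let $w'\in\mathcal W$ approximate $w_n$, and put $h=|g|+|\Gamma*w'|+1$ on $\mathcal B$. The progression averages of $h$ are bounded, since $\|w'\|_2\le A+1$. By (1.3) and Lemmas 2.3 and 2.4,
$$
\sqrt J(Z_n-A)\le\sum u_nh\le\frac2\eta\sum\varphi_nh+\tilde{\mathcal O}(1)\le CW_n+\tilde{\mathcal O}(1).
$$
Finally $W_n\le\sqrt J/c_J$. ∎

For lower bounds we use a bounded minorant of $u_n|z_n|$. With $w'$ as above and $\mu$ the mean occupation from Lemma 2.3, set
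$$
h=\Big(\min\big(|\sqrt J\hat f+g+\Gamma*w'|,T\big)-\frac1L\Big)_+\mathbf 1_{\mathcal B},\qquad\psi=\frac{\varphi_n}{(1+\eta)\mu}\,h\,u_n .\tag{5.1}
$$
We have $h\le|z_n|$ and $\mu\ge\varphi_n/(1+\eta)$, so $\psi\le u_n|z_n|$. The progression averages of $h$ are at least $s_T-o(1)$. For $F\ge0$ in a family of polynomial size, Lemma 2.3(iii) gives
$$
\sum F\psi=\frac{1+o(1)}{1+\eta}\sum F\varphi_nh+\tilde{\mathcal O}(\|F\|_\infty).\tag{5.2}
$$

**Lemma 5.3 (Spreading).** We have $W_n\ge\kappa J^a$. If $n+1<n_\dagger$, then $W_{n+1}\ge\kappa W_n$. In that case there is also a constant $\eta'>0$ such that
$$
W_n\le\eta'\sqrt J\quad\Longrightarrow\quad W_{n+1}\ge W_n+\kappa J^a .
$$

*Proof. Step 1: flat functions have a wide boundary layer.* If $F$ is flat and summable, then
$$
\sum_{\{F\le\eta/2\}}F\ge\min\Big(\sum F,\ \kappa J^a\Big).\tag{5.3}
$$
Indeed, suppose $F(k)>\eta/2$ for some $k$. Take the last point of the ray $k,k+q,k+2q,\dots$ where $F>\eta/2$. By flatness, the next $\kappa J^a$ points have values in $[\eta/4,\eta/2]$. This proves (5.3), and the choice $F=v_n$ gives $W_n\ge\kappa J^a$.

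*Step 2: a lower bound for $W_{n+1}$.* Put $P=P_{n+1}$, $G=P*\varphi_n$ and $X=P*\psi$. Then $G\le\eta$, $\sum G=W_n$, and $G$ has negligible mass outside $\mathcal B$. Let $Z^*$ be a constant with $c_JZ_n\le Z^*$, and set
$$
\varrho=\frac{s_T}{(1+\eta)^2Z^*}.
$$
By (2.2), $v_{n+1}\ge X/Z^*$. Apply (5.2) with $F=P(k-\cdot)$, and Lemma 2.4 to the flat function $F\varphi_n$. For $k\in\mathcal B$ this gives
$$
\frac{s_T-o(1)}{1+\eta}G(k)-\tilde{\mathcal O}(J^{-a})\le X(k)\le2TG(k)+\tilde{\mathcal O}(J^{-a}).
$$

Let $H=\{k\in\mathcal B:G(k)\le1/L\}$. On $\mathcal B\setminus H$ we have $X/Z^*\ge\varrho G$. On $H$ we have $X/Z^*\le\eta$, so truncation at $\eta$ loses nothing there. The same argument with $F=P*\mathbf 1_H$ gives $\sum_HX/Z^*\ge\varrho\sum_HG-\tilde{\mathcal O}(1)$. Therefore
$$
W_{n+1}\ge\sum\min(\varrho G,\eta)-\tilde{\mathcal O}(1).\tag{5.4}
$$

*Step 3: the two choices of $Z^*$.* Lemma 5.2 always allows $Z^*=C$. Then (5.4) gives $W_{n+1}\ge\kappa W_n$.

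If $W_n\le\eta'\sqrt J$ with $\eta'$ small, Lemma 5.2 allows $Z^*=(1+\eta)cA$. Then $\varrho\ge1+\eta$, and the sum in (5.4) is at least $W_n+\eta\sum_{\{G\le\eta/2\}}G$. Apply (5.3) to $G$. ∎

**Lemma 5.4 (Covariance).** We have $Z_n\ge\kappa W_n/\sqrt J$ and
$$
\hat D_n:=\det(\hat C_n+\hat\epsilon\mathrm I)^{1/d}\ge\kappa\,\frac{W_n}{\sqrt J}\Big(\frac{W_n}{\|\varphi_n\|_\infty}\Big)^{2/d}.
$$

*Proof.* Ellipsoids have finite VC dimension, so by Sauer's lemma they cut out polynomially many sets $H\subset\mathcal B$. Suppose such a set satisfies
$$
T\|\varphi_n\|_\infty|H|\le s_TW_n/2.\tag{5.5}
$$
Lemma 2.4 gives $\sum_{H^c}\varphi_nh\ge(s_T/2-o(1))W_n$. By (5.2), $\sum_{H^c}\psi\ge\kappa W_n$. Taking $H=\emptyset$ gives the bound on $Z_n$.

Since $Z_n\le C$, we also obtain $\pi_n(H^c)\ge2p$ with $p=\kappa W_n/\sqrt J$. As $Kp\gtrsim J^a$, a Chernoff bound shows that at least a fraction $p$ of the resampled frequencies lies outside each such $H$.

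Let $\bar k$ be the mean of $\bar\omega^n$, and take
$$
H=\{k\in\mathcal B:(k-\bar k)^T(\hat C_n+\mathrm I)^{-1}(k-\bar k)\le2d/p\}.
$$
By Markov's inequality, at most a fraction $p/2$ lies outside this set. So it violates (5.5). All semiaxes of the ellipsoid are at least one, and hence $|H|\le Cp^{-d/2}\det(\hat C_n+\mathrm I)^{1/2}$. The claim follows from $\hat C_n+\hat\epsilon\mathrm I\succeq\min(1,\hat\epsilon)(\hat C_n+\mathrm I)$. ∎

*Proof of Theorem 5.1.* Concavity of $\det^{1/d}$ gives
$$
D_{n+1}\ge\frac{\delta^2}n\sum_{t\le n}\hat D_t.\tag{5.6}
$$

*Step 1: all iterations $n_1\le n<n_\dagger$ are diffuse.* Lemma 3.2 proves this up to $3n_1$. Suppose it holds up to some $n\ge3n_1$, with $n+1<n_\dagger$, and let $n_1\le t\le n$.

If $W_t\ge J^{1/2-\theta}$, Lemma 5.4 gives
$$
\hat D_t\gtrsim J^{(1-(d+2)\theta)/d}\ge J^{3/(4d)}\ge J^{4a}.
$$

Otherwise $W_{t'}<J^{1/2-\theta}$ for all $n_1\le t'\le t$, because by Lemma 5.3 this level cannot be crossed downward. From $\|v_{t'}\|_\infty\le\|P_{t'}\|_\infty\sum v_{t'}$ and (2.1) we get
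$$
W_{t'}\ge\min\big(\sqrt J/c_J,\ \eta(\det\Sigma_{t'})^{1/2}\big).
$$
So $\det\Sigma_{t'}\lesssim J^{1-2\theta}$. For $t'<n_1$ the same bound follows from Lemma 3.2. Lemma 3.1 then gives $\hat D_t\ge L^{-3}J^{4a}$.

Inserting these bounds in (5.6) gives $D_{n+1}\ge J^{3a}$.

*Step 2: the steps become long.* By Lemma 5.3, there is a deterministic $n_2=\mathcal O(J^{1/2-a})$ such that $W_n\ge\kappa\sqrt J$ for $n_2\le n<n_\dagger$. Also $\|\varphi_n\|_\infty\le\min(1,c_J^{-1}\sqrt JD_n^{-d/2})$. For these $n$, Lemma 5.4 gives
$$
Z_n\gtrsim1,\qquad\hat D_n\ge\kappa_0\max(J^{1/d},D_n),\tag{5.7}
$$
with $\kappa_0$ independent of $\delta$. By (5.6),
$$
\det\Sigma_n\gtrsim J\qquad\text{for }\sqrt J\le n\le J^M.\tag{5.8}
$$
For $n\ge n_\dagger$, this follows instead from Section 2.1.

*Step 3: proof of (c).* Suppose $n_\dagger>\sqrt J$, and put $Y_n=\sum_{t=n_2}^n\max(J^{1/d},D_t)$. By (5.6) and (5.7),
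$$
Y_{n+1}\ge(1+\kappa_0\delta^2/n)Y_n .
$$
Hence $Y_{\lfloor\sqrt J\rfloor}\gtrsim J^{a\kappa_0\delta^2}$. On the other hand $Y_{\lfloor\sqrt J\rfloor}\le J^{M_1+1/2}$. This is a contradiction when $a\kappa_0\delta^2\ge M_1+1$. So $n_\dagger\le\sqrt J$, and (2.3) proves (c).

*Step 4: proof of (a).* Condition on everything before the steps of iteration $n$, and assume (5.8). Then $m_n(0)$ is a sum of $K$ independent Bernoulli variables with means at most $\|P_n\|_\infty\lesssim J^{-1/2}$. Since $\lambda/(m+\lambda)\ge(\lambda/(1+\lambda))^m$,
$$
\mathbb E[1-u_n(0)]\ge\Big(1-\frac{\|P_n\|_\infty}{1+\lambda}\Big)^K\gtrsim1 .
$$
Moreover $|w_n(0)|\ge(1-u_n(0))|\hat f(0)|-o(1)$. This follows from Lemma 2.1 if $n<n_\dagger$, and from (2.3) otherwise. The claim for $\mathcal E_n$ follows.

If $\lambda$ is bounded, then $K\lesssim\sqrt J$, so $m_n(0)=0$ with probability $\gtrsim1$. On that event $\bar{\mathcal E}_n\ge|\hat f(0)|^2$.

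*Step 5: proof of (b).* By (2.3) we may assume $n<n_\dagger$. Put $\epsilon=\theta/4$. We show that the final fit has either a large bias or a large variance.

Suppose first that $\|v_n\|_\infty\le J^{-\epsilon}$. Let $H=\{k:r\le|k|\le2r\}$ with $r=RJ^{-\epsilon/(2\ell)}$. On $H$, both $\sqrt J|\hat f|$ and $|z_n|$ are of order $J^{\epsilon/2}$. Also $|H|\gtrsim J^{(1-\epsilon)/6}$. Two applications of Lemma 2.3, with (2.2) and (5.7), give
$$
\sum_H\bar u_n\lesssim J^{\epsilon/2}\sum_Hu_n+\tilde{\mathcal O}(1)\lesssim J^{-\epsilon/2}|H|+\tilde{\mathcal O}(J^{\epsilon/2})=o(|H|).
$$
So $\bar u_n\le1/2$ on most of $H$. By (1.4) and Lemma 2.1,
$$
\bar{\mathcal E}_n\gtrsim|H|J^{\epsilon-1}\gtrsim J^{\epsilon/2}R^d/J .
$$

Suppose next that $v_n(k_0)>J^{-\epsilon}$ for some $k_0$. If $e^T\Sigma_n^{-1}e\le1$, the Gaussian step density $\phi$ satisfies $\phi(x+e)+\phi(x-e)\ge\phi(x)$. For lattice vectors $e$, this inequality passes to $v_n$. A centered ellipsoid contains at least $2^{-d}$ times its volume in lattice points [7], so by (5.8) there are $\gtrsim\sqrt J$ such $e$. Hence $v_n\ge J^{-\epsilon}/2$ on $\gtrsim\sqrt J$ sites. The flat function $F=\min(J^\epsilon v_n,1)$ therefore satisfies
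$$
\sum F\varphi_n\gtrsim J^{1/2-\epsilon},\qquad\|F\|_2^2\lesssim J^{1/2+\epsilon}.
$$

Choose $T'$ so small that $s_{T'}>3T'/4$. Define $h$ and $\bar h$ as in (5.1), with truncation $T'$, from net points approximating $w_n$ and $\bar w_n$. Since $h\bar h\ge T'(h+\bar h-T')$, the progression averages of $h\bar h$ are at least $T'^2/2$. By (2.2) and Lemma 2.3(i), the conditional mean of $\bar u_n$ is $\gtrsim u_nh$. Two applications of Lemma 2.3(iii), followed by Lemma 2.4, give
$$
\sum F\bar h\bar u_n\ge\kappa\sum F\varphi_nh\bar h-\tilde{\mathcal O}(1)\gtrsim J^{1/2-\epsilon}.
$$
The sites $|k|\le R$ contribute only $\mathcal O(J^{1/2-\theta})$ to the left side. We have $\sqrt J|\bar b_n|\ge\bar h\bar u_n$ and $\sum_{|k|>R}|\hat f(k)|\lesssim J^{-\theta}$, so $\sum F|\bar w_n|\gtrsim J^{-\epsilon}$. By the Cauchy–Schwarz inequality,
$$
\bar{\mathcal E}_n\gtrsim J^{-1/2-3\epsilon}\ge J^{\epsilon}R^d/J .
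$$
Both cases give (b). ∎

## 6. Random walk with fixed covariance

The inconsistency in Theorem 5.1 requires the covariance adaptation, as the last result shows.

**Theorem 6.1.** Let Assumption 1.1 and (1.2) hold with any $c>0$, and run Algorithm 1 with $\Sigma_n=\delta^2\mathrm I$. Then, with probability $1-\mathcal O(J^{-1})$,
$$
\mathcal E_n+\bar{\mathcal E}_n=\tilde{\mathcal O}(J^{-1/2})\qquad\text{for all }\sqrt J\le n\le J^M.
$$

*Proof.* The frequencies stay in $\mathcal B$, so Lemma 2.1 applies. Let $H=\{k:|k|_1\le RL^{-3/\ell}\}$. On $H$ we have $\sqrt J|\hat f|\gtrsim L^3$.

If $u_n(k)\ge1/2$ at $k\in H$, then $|b_n(k)|\ge|\hat f(k)|/4$. Since $Z_n\lesssim L$, it follows that
$$
v_{n+1}\gtrsim\sqrt J|\hat f(k)|/L\gtrsim L^2
$$
at $k$ and its nearest neighbors. The same bound holds for $\bar v_n(k)$.

Induction from the origin, using Lemma 2.3(ii), gives $(1-u_n)|\hat f|\lesssim L/\sqrt J$ on $H$ for $n\ge\sqrt J$, and likewise for $\bar u_n$. Thus
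$$
\|(1-u_n)\hat f\|_2^2+\|(1-\bar u_n)\hat f\|_2^2=\tilde{\mathcal O}(R^d/J).
$$
The last inequality of Lemma 2.1 completes the proof. ∎
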